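# Limits of variable selection in the accelerated failure time model: censoring and signal strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan–Meier weighted least squares with a Lasso or bridge penalty is widely used to select genes in the accelerated failure time (AFT) model. Huang and Ma (2010) obtained the rate $\sqrt{\log p/n}$ for the initial Lasso estimator by assuming that the errors are independent of the weights. We determine what is possible without that assumption. Censoring is independent of the covariates and failure time, and the errors are centered and subgaussian given the covariates. For Gaussian covariates and every censoring distribution, we find the minimax rate of sparse estimation up to logarithmic factors. For fixed sparsity, this is also the size of the smallest coefficient that can be selected. One estimator attains the rate without knowledge of the censoring distribution, noise level or signal strength. Under log-normal censoring, the exponent of the rate has three phases and is nondecreasing in the signal strength. Kaplan–Meier weighting behaves in the opposite way. Even with independent normal errors and the correct model, its exponent tends to zero as the signal grows, while the minimax exponent tends to $1/2$. For bounded covariates and fixed sparsity, no estimator attains $\sqrt{\log p/n}$ if the log censoring time is normal with a smaller scale than the errors.

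**Keywords** Bridge penalization; Censored data; High dimensional data; Kaplan–Meier weights; Minimax lower bound; Selection consistency

## 1 Introduction

Prognostic studies relate a censored survival time to thousands of gene expressions, of which only a few are expected to matter. The AFT model does this through a linear regression for the log survival time. Weighting the squared residuals by the jumps of the Kaplan–Meier estimator (Zhou 1992; Stute 1993) gives a loss function that is easy to penalize. Unlike rank methods (Ying 1993), this approach does not require the errors to be independent of the covariates.

Huang and Ma (2010) combined this loss with the bridge penalty, using an iterative algorithm started at the Lasso. With $n$ subjects, $p$ bounded covariates and a fixed number $q$ of nonzero coefficients, they obtained an error of order $\sqrt{\log p/n}$ for the Lasso, and selection consistency for the subsequent iterates. This order is optimal even without censoring (Raskutti et al. 2011). Their argument assumes that the errors are independent of the Kaplan–Meier weights, as does later work such as Feng et al. (2020). However, the weights depend on which subjects are censored, and that depends on the errors.

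Some effects of the tail of the censoring distribution are well known. Asymptotic normality of Kaplan–Meier integrals is proved under an integrability condition (Stute 1996), and the Kaplan–Meier estimator converges slowly under heavy censoring (Chen and Lo 1997). Khan and Tamer (2010) showed that unbounded inverse weights lead to tail-dependent rates in binary choice and treatment effect models. Median restrictions avoid the far tail and give fast rates in high dimensions (Müller and van de Geer 2016), but they define a different model.

It is also known that extreme covariate values can compensate for missing outcomes. This is the idea of identification at infinity (Chamberlain 1986; Heckman 1990; Andrews and Schafgans 1998). Goh (2017) gave an optimal rate of this kind for the intercept of a sample selection model. The closest work in survival analysis is Ding and Nan (2015). They showed that, with independent errors, an unbounded linear predictor permits consistent estimation of mean survival under finite follow-up. These results do not give the optimal rate for the slopes of a censored mean regression. We know of no earlier result that does so for general censoring, even in low dimensions.

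In this article, we find that rate up to logarithmic factors when the covariates are Gaussian and censoring is independent. Let $\sigma$ be the conditional subgaussian scale of the errors and $v$ the variance of the linear predictor. If the log censoring time is normal with standard deviation $\tau$, the minimax rate is $(q\log p/n)^{\rho+o(1)}$, where

$$
\rho=\begin{cases}
1/2, & \tau\ge\sigma,\\[4pt]
\dfrac{v}{2v+(\sigma-\tau)^2}, & \tau<\sigma,\quad v\ge\tau(\sigma-\tau),\\[10pt]
\dfrac{v+\tau^2}{v+\tau^2+\sigma^2}, & \tau<\sigma,\quad v<\tau(\sigma-\tau).
\end{cases}\tag{1}
$$

With independent normal errors, the exponent of a bridge estimator that selects the correct model is at most

$$
\rho_{\rm KM}=\frac{\tau^2}{v+\tau^2+\sigma^2}.\tag{2}
$$

Thus a strong signal helps the optimal estimator and harms Kaplan–Meier weighting.

Section 2 recalls the model and the bridge estimator. Section 3 defines the estimator that attains the optimal rate. The lower and upper bounds are stated in Sect. 4 and illustrated in Sect. 5. Section 6 discusses their limitations, and the Appendix contains the proofs.

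## 2 Kaplan–Meier weighting in the AFT model

The log failure time $T$ and the covariate vector $X\in\mathbb R^p$ satisfy

$$T=\alpha+X'\beta+\varepsilon .$$

Let $C$ be the log censoring time and $G(y)=P(C\ge y)$. The data are $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$.

Let $w_i$ be the mass that the Kaplan–Meier estimator assigns to subject $i$. It is zero if $\delta_i=0$. For $\lambda\ge0$ and $0<\gamma\le1$, the bridge criterion is

$$
\frac n2\sum_{i=1}^n w_i(Y_i-a-X_i'b)^2+\lambda\sum_{j=1}^p|b_j|^\gamma .\tag{3}
$$

We call a point *stationary* if the derivatives of (3) with respect to the intercept and the nonzero slopes vanish. The algorithm of Huang and Ma obtains the iterate $\beta^{(s)}$ by minimizing (3) with the penalty replaced by $\lambda\gamma\sum_j|\beta_j^{(s-1)}|^{\gamma-1}|b_j|$.

A vector is $q$-sparse if it has at most $q$ nonzero entries, and $\|\cdot\|$ is the Euclidean norm. Throughout,

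$$d=q\log p,\qquad N=n/d,\qquad L=\log N .$$

## 3 A subgroup estimator

Subjects with a low linear predictor fail early and are seldom censored, so their mean log survival is comparatively easy to estimate. We do not know in advance who they are. We therefore estimate the mean in many subgroups and weight each estimate by its observed precision.

### 3.1 Algorithm

For each set of $2q$ coordinates, take a symmetric $N^{-1}$-net of the unit sphere on those coordinates with at most $2(3N)^{2q}$ points. Let $\mathcal U$ be the union of these nets. Let $\mathcal A$ consist of all intersections of two halfspaces $\{x:u'x\le h\}$, where $u\in\mathcal U$ and $h\in[-N,N]$ is an integer multiple of $1/N$. Put $k=\lceil dL^6\rceil$.

1. Retain the sets $A\in\mathcal A$ that contain $n_A\ge k$ of the $X_i$. Within each, compute the covariate mean $\bar X_A$, the Kaplan–Meier survival curve $\hat S_A$, and the number at risk $R_A(y)=\#\{i:X_i\in A,\ Y_i\ge y\}$. Let $y_A$ be the $k$th largest $Y_i$ in the subgroup.

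2. Compute a truncated mean and a measure of its error,
$$
\hat\mu_A=-L+\int_{-L}^{L}\hat S_A(y)1\{y\le y_A\}\,dy,\qquad
e_A=\max\Big\{\hat S_A(y_A),\ \sup_{y\le y_A}\hat S_A(y)\sqrt{k/R_A(y)}\Big\}.
$$

3. Let $(\check\alpha,\check\beta)$ minimize
$$\max_A\ |\hat\mu_A-a-b'\bar X_A|/e_A$$
over $a\in\mathbb R$ and $q$-sparse $b$, where the maximum is over the retained sets.

### 3.2 Tuning and cost

The only input besides the data is $q$. Step 3 is a linear program for each support, so the cost is polynomial in $n$ and $p$ for fixed $q$. The estimator serves to show that the lower bound is sharp. It is not intended for small samples.

## 4 Asymptotic properties

We let $p\to\infty$ and $N\to\infty$, with $2\le q\le\sqrt p$. For fixed $q$, this covers the whole range $\log p=o(n)$. The numbers $\alpha$, $v>0$, $\sigma>0$, $K\ge2$ and $0<c_*\le c^*$ are fixed. Write $\Sigma=\mathrm{Cov}(X)$ and $\psi(t)=\exp\{-t^2/(2\sigma^2)\}$. The conditions are as follows.

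**(B1)** $\beta$ is $q$-sparse and $v\le\beta'\Sigma\beta\le v+1$.

**(B2)** Given $X$, the error has a continuous distribution with mean zero, and $P(|\varepsilon|>t\mid X)\le K\psi(t)$ for all $t\ge0$.

**(B3)** $C$ is independent of $(X,T)$.

**(B4)** $X\sim N(0,\Sigma)$, and $c_*\le u'\Sigma u\le c^*$ for all $2q$-sparse unit vectors $u$.

Condition (B2) is the conditional form of the error assumption of Huang and Ma. It allows the shape of the error distribution to depend on $X$. The eigenvalue bound in (B4) is a population sparse Riesz condition. Nothing is assumed about $G$.

Given $\alpha$, $G$ and the law of $X$, let $\mathcal P$ be the class of laws satisfying (B1)–(B3). Define

$$
r_N=r_N(\alpha,v)=\inf_{z\ge0}F(z),\qquad
F(z)=\sup_{t\ge0}\ \min\left\{\psi(t),\ \sqrt{\frac{e^{z^2/2}\,\psi(t)}{N\,G(\alpha-z\sqrt v+t)}}\right\},\tag{4}
$$

where division by zero gives $\infty$. Here $z$ indexes the subgroup whose linear predictor is at least $z$ standard deviations below its mean. The first entry of the minimum is the cost of ignoring errors larger than $t$. The second is the cost of estimating their probability within that subgroup. Clearly $F\le1$, and taking $t=0$ gives

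$$
F(z)\ge\min\{1,(e^{z^2/2}/N)^{1/2}\},\qquad N^{-1/2}\le r_N\le1.\tag{5}
$$

**Theorem 1** *Suppose that (B4) holds, and let $G$ be arbitrary.*

- **i.** *For every estimator $\hat\beta$,*
$$\sup_{P\in\mathcal P}P\big(\|\hat\beta-\beta\|\ge L^{-3}r_N\big)\to1 .$$
- **ii.** *Consider the laws in $\mathcal P$ with exactly $q$ nonzero coefficients, each at least $L^{-3}r_N/\sqrt q$ in absolute value. For every selection procedure, the largest probability of choosing a wrong model over these laws converges to 1.*

The laws used in the proof are small perturbations of the log-normal AFT model. They place the effect of a gene in a part of the error distribution that is rarely observed. The location of that part varies with the subject's linear predictor.

**Theorem 2** *Suppose that (B4) holds, and let $G$ be arbitrary. The estimator of Sect. 3 satisfies*

$$\inf_{P\in\mathcal P}P\big(\|\check\beta-\beta\|\le L^{6}r_N\big)\to1 .$$

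*In particular, it is sign consistent if $\beta$ has exactly $q$ nonzero coefficients, each larger than $L^6r_N$ in absolute value.*

Up to powers of $L$, the minimax estimation rate is therefore $r_N$. For fixed $q$, it is also the threshold for consistent selection. To evaluate it, suppose that $G$ is fixed and that

$$
-2y^{-2}\log G(y)\to\tau^{-2}\quad\text{as }y\to\infty,\qquad\text{for some }\tau\in[0,\infty].\tag{6}
$$

**Corollary 1** *Under (6), $r_N=N^{-\rho+o(1)}$ with $\rho$ given by (1). For every fixed $G$, whether or not (6) holds, $r_N\le N^{-v/(2v+\sigma^2)+o(1)}$.*

In the first phase of (1), censoring does not affect the exponent. In the second, the best subgroup is just extreme enough to remove the polynomial inflation of the variance, and the loss comes from its small size. In the third, that subgroup would be too small, and it is better to accept some inflation.

We next consider bounded covariates, as in Huang and Ma (2010).

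**Theorem 3** *Let $q$ be fixed. Replace normality in (B4) by $EX=0$ and $\max_j|X_j|\le M$ for a constant $M$, and put $B=M\{q(v+1)/c_*\}^{1/2}$. Then Theorem 1 holds with $r_N(\alpha-B,0)$ in place of $r_N$, and Theorem 2 holds with $r_N(\alpha+B,0)$. Under (6), both quantities equal $N^{-\rho_0+o(1)}$, where*

$$\rho_0=\begin{cases}1/2,&\tau\ge\sigma,\\ \tau^2/(\tau^2+\sigma^2),&\tau<\sigma.\end{cases}$$

This class satisfies conditions (A1), (A2) and (A3)(b) of Huang and Ma. With $\Sigma=I$, it also satisfies the population version of their (A4). When $\tau<\sigma$, the rate in their Theorem 1(iii) cannot be extended to this class by any estimator.

The last result concerns the bridge method itself. It requires no dependence between the errors and the covariates.

**Theorem 4** *Suppose that (B3), (B4) and (6) hold with $0<\tau<\infty$, and that $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. Let $\beta$ have a fixed number $q\ge2$ of nonzero coefficients with fixed values, and let $\beta'\Sigma\beta=v$. Fix $\gamma\in(0,1]$ and $\eta>0$. With probability converging to 1, the following statements hold simultaneously for all $\lambda\ge0$.*

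- **i.** *Every stationary point $\hat\beta$ of (3) with $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta$ satisfies $\|\hat\beta-\beta\|\ge n^{-\rho_{\rm KM}-\eta}$.*
- **ii.** *If $s\ge1$ and $\operatorname{sgn}\beta^{(s)}=\operatorname{sgn}\beta$, then at least one of $\beta^{(s-1)}$ and $\beta^{(s)}$ satisfies the same inequality.*

Part (i) covers every data-driven choice of $\lambda$. With $\lambda=0$, it covers Stute's estimator fitted on the true model. If $\tau^2<\sigma^2+v$, then $\rho_{\rm KM}<\rho$. If also $\log p=n^{o(1)}$, the subgroup estimator, which must find the relevant genes, is polynomially more accurate than Kaplan–Meier weighted least squares with those genes known.

## 5 Examples

### 5.1 Log-normal censoring

Let $C$ be normal with standard deviation $\tau$, and let $\sigma=1$. The table lists the exponents, with larger values meaning faster convergence. They do not depend on the mean of $C$, so they apply even when the censoring rate is very low.

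| $\tau$ | $v$ | Minimax, Gaussian $X$ | Minimax, bounded $X$ | Bridge, Gaussian $X$ (at most) |
|---|---|---|---|---|
| 1 | 1 | 1/2 | 1/2 | 1/3 |
| 1 | 2 | 1/2 | 1/2 | 1/4 |
| 1/2 | 1/8 | 3/11 | 1/5 | 2/11 |
| 1/2 | 1 | 4/9 | 1/5 | 1/9 |
| 1/2 | 2 | 8/17 | 1/5 | 1/13 |

### 5.2 Finite follow-up and exponential censoring

If follow-up ends at a fixed time, or the censoring time $e^C$ is exponential or Weibull, then (6) holds with $\tau=0$. With bounded covariates, no polynomial rate is possible. With Gaussian covariates, the exponent is $v/(2v+\sigma^2)$. It equals $1/3$ when $v=\sigma^2$.

## 6 Discussions

Kaplan–Meier weighting reconstructs the whole population, including long survivors whose failures are almost never observed. A strong signal makes these subjects more extreme and their weights larger. A regression coefficient, however, can be learned from any sufficiently varied subgroup, and a strong signal also supplies a subgroup in which censoring is light.

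The results have several limitations. The bounds differ by a power of $\log N$, and the selection thresholds are matched in this sense for fixed $q$ but not in general. The estimator needs $q$, and its cost is exponential in $q$. Censoring may not depend on the covariates. Finally, the minimax lower bounds use errors whose distribution depends on $X$. They do not apply to the smaller model with independent errors, where rank methods are available. Theorem 4 does apply to that model.

## Appendix: Proofs

We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and $c$ denotes a positive constant. Constants depend only on the fixed parameters. In the proofs of the theorems, $N$ and $p$ are taken sufficiently large.

**Lemma 1** *Let $x\ge1$ and $n\ge64x$. Consider an i.i.d. sample of size at most $n$, with continuous survival function $S$ and independent censoring. Let $\hat S$ be the Kaplan–Meier estimator and $R(y)$ the number at risk. With probability at least $1-3e^{-x}\log(n/x)$,*

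$$
\Big|\log\frac{\hat S(y)}{S(y)}\Big|\le8\log(n/x)\sqrt{\frac{x}{R(y)}}\qquad\text{whenever }R(y)\ge64x .
$$

**Proof of Lemma 1** Let $\Lambda=-\log S$. The process $D$ counting observed failures has unit jumps and continuous compensator $\int R\,d\Lambda$. For bounded predictable $H$, the process

$$\exp\Big\{\int H\,dD-\int(e^H-1)R\,d\Lambda\Big\}$$

is a nonnegative local martingale starting at 1 (Andersen et al. 1993, Chap. II). It therefore stays below $e^x$ with probability at least $1-e^{-x}$.

Fix $m\ge64x$ and $\theta=\pm\sqrt{xm}$, so that $1\le|\theta|\le m/8$. Take $H=\theta\log(1-1/R)$ when $R\ge m$, and $H=0$ otherwise. Then $|H|\le1$. The inequalities $e^H-1\le H+H^2$ and $|\log(1-1/R)+1/R|\le R^{-2}$ give

$$R(e^H-1)\le-\theta+3\theta^2/m=-\theta+3x\qquad\text{when }R\ge m.$$

Put $Z=\log(\hat S/S)$. Using both signs of $\theta$, with probability at least $1-2e^{-x}$,

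$$|Z(y)|\le\sqrt{x/m}\,\{1+3\Lambda(y)\}\qquad\text{whenever }R(y)\ge m .$$

For such $y$, we have $\hat S(y)\ge\{R(y)-1\}/n\ge x/n$, so $\Lambda(y)\le|Z(y)|+\log(n/x)$. Since $3\sqrt{x/m}\le3/8$,

$$|Z(y)|\le\tfrac85\sqrt{x/m}\,\{1+3\log(n/x)\}.$$

Take a union bound over $m=64x\cdot2^j\le n$, $j\ge0$, and for each $y$ choose $m\in(R(y)/2,R(y)]$. ∎

**Proof of Theorem 1** Put $r=r_N/2$ and $h=2r_NL^{-3}$.

*Step 1: the coefficients.* Let $\beta_0$ have first entry $(v/\Sigma_{11})^{1/2}$ and all other entries zero. Write

$$m_0(x)=\alpha+x'\beta_0=\alpha-Z(x)\sqrt v,$$

so that $Z(X)$ is standard normal.

Let $s=q-1$. Among the $s$-subsets of $\{2,\dots,p\}$, the fraction sharing more than $s/2$ points with a given one is at most $2^s\{s/(p-1)\}^{s/2}$. Greedy selection gives a family $\mathcal J$ of $s$-subsets with pairwise intersections of size at most $s/2$, and

$$\log|\mathcal J|\ge\frac s2\log\frac{p-1}{4s}\ge\frac d{10}.$$

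For $J\in\mathcal J$, let $\Delta_J=\pm h\mathbf 1_J/\sqrt s$, with the sign chosen so that $\beta_0'\Sigma\Delta_J\ge0$. The vectors $\beta_0+\Delta_J$ satisfy (B1) and the conditions of part (ii). They have distinct supports and mutual distances at least $h$.

*Step 2: where to perturb.* For $l=0,\dots,\lceil3L\rceil$, let $z_l=\sqrt{2l}$. Since $F(z_l)>r$, there is $t_l\ge0$ such that

$$
\psi(t_l)\ge r,\qquad \frac{r^2\,G(\alpha-z_l\sqrt v+t_l)}{\psi(t_l)}\le\frac{e^l}{N}.\tag{7}
$$

By (5), $t_l\lesssim\sqrt L$. Define stratum $l$ as $\{x:z_{l-1}<Z(x)\le z_l\}$, with $z_{-1}=-\infty$. Its probability is at most $e^{1-l}$.

Let $\phi$ be the normal density with mean zero and variance $\sigma_0^2=\sigma^2/(1+1/L)$. Let $Q_l=\int_{t_l}^\infty\phi$, so that $Q_l\le\psi(t_l)$. Let $t_l'$ be the median of $\phi$ restricted to $(t_l,\infty)$. Define

$$g_l(y)=\operatorname{sgn}(y-t_l')1\{y>t_l\},\qquad \kappa_l=\int y\,g_l(y)\phi(y)\,dy .$$

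Then $\int g_l\phi=0$. Since $\phi\le\phi(t_l)$ on $(t_l,\infty)$,

$$
\kappa_l=\int_{t_l}^\infty|y-t_l'|\phi(y)\,dy\ \ge\ \frac{Q_l^2}{4\phi(t_l)}\ \ge\ \frac{c\,\phi(t_l)}{(1+t_l)^2}\ \gtrsim\ \frac{\psi(t_l)}{L}.\tag{8}
$$

The second inequality is the usual bound on Mills' ratio. The third uses $\psi(t_l)^{1/L}\ge r^{1/L}\ge c$.

*Step 3: the laws.* Under the reference law $P_0$, let $T$ given $X=x$ be $N(m_0(x),\sigma_0^2)$. Fix $J$ and write $\Delta=\Delta_J$. Call $x$ *regular* if it lies in one of the strata and $|x'\Delta|\le h\sqrt{6c^*L}$. The irregular set has probability at most $3N^{-3}$.

Define $P_J$ as follows. For regular $x$ in stratum $l$, give $T-m_0(x)$ the conditional density

$$\phi(y)\{1+\theta(x)g_l(y)\},\qquad \theta(x)=x'\Delta/\kappa_l .$$

By (7) and (8),

$$|\theta(x)|\lesssim L^{-3/2}\,r/\psi(t_l)\le L^{-3/2},\tag{9}$$

so this is a density. For irregular $x$, let $T$ be $N(m_0(x)+x'\Delta,\sigma_0^2)$. In both cases $E(T\mid X=x)=\alpha+x'(\beta_0+\Delta)$.

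Condition (B2) is immediate for irregular $x$. For regular $x$, put $\zeta=|x'\Delta|\lesssim L^{-5/2}$. For $t\ge0$ we have $t^2\le(1+1/L)(t-\zeta)_+^2+(1+L)\zeta^2$. Hence

$$
P_J(|\varepsilon|>t\mid X=x)\le(1+|\theta(x)|)\,e^{-(t-\zeta)_+^2/(2\sigma_0^2)}\le\{1+o(1)\}\psi(t),
$$

uniformly in $x$ and $t$. With $C$ drawn independently, $P_J\in\mathcal P$.

*Step 4: the information.* Condition on a regular $X=x$ in stratum $l$ and on $C$. If $C\le m_0(x)+t_l$, then $(Y,\delta)$ has the same law under $P_J$ and $P_0$. Otherwise, the Kullback–Leibler divergence between its two laws is at most the chi-square divergence between the laws of $T$, which is $\theta(x)^2Q_l$. Average over $C$ and use $m_0(x)\ge\alpha-z_l\sqrt v$. By convexity, (7) and (9), the divergence given $X=x$ is at most

$$\theta(x)^2\,\psi(t_l)\,G(\alpha-z_l\sqrt v+t_l)\lesssim\frac{e^l}{NL^3}.$$

Each stratum thus contributes $O(N^{-1}L^{-3})$, and there are $O(L)$ strata. For irregular $x$, the divergence is at most $(x'\Delta)^2/(2\sigma_0^2)$. By the Cauchy–Schwarz inequality, these $x$ contribute $O(N^{-3/2})$.

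The divergence of $P_J$ from $P_0$ for the whole observed sample is therefore $O(d/L^2)$. By Fano's inequality, every rule for identifying $J$ has maximal error probability at least

$$1-\frac{O(d/L^2)+\log2}{d/10}\to1 .$$

An estimate with error less than $h/2=L^{-3}r_N$ identifies $J$, and so does the correct support. Both parts follow. ∎

**Proof of Theorem 2** Write $m(X)=\alpha+X'\beta$, $P(A)=P(X\in A)$ and $S_A(y)=P(T>y\mid X\in A)$. Let $[y]$ denote $y$ clipped to $[-L,L]$. All bounds below are uniform over $\mathcal P$.

*Step 1: a good event.* Put $x=dL^2$, and note that $\log|\mathcal A|\lesssim dL=o(x)$. With probability converging to 1, the following statements hold for all $A\in\mathcal A$.

(a) If $n_A\ge k$, then $P(A)\ge1/N$.

(b) If $R_A(y)\ge k$, then $1/2\le\hat S_A(y)/S_A(y)\le2$ and $|\hat S_A(y)-S_A(y)|\le\hat S_A(y)\sqrt{k/R_A(y)}$.

(c) For all $y$, $\max\{R_A(y),k\}\ge nP(A)S_A(y)G(y)/4$.

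(d) If $n_A\ge k$, the subgroup average of $[m(X_i)]$ is within $\sqrt{k/n_A}$ of $E([m(X)]\mid X\in A)$.

For (a), a set with $P(A)<1/N$ has $P(n_A\ge k)\le(ed/k)^k\le e^{-k}$. For (b) and (d), condition on which subjects belong to $A$, and apply Lemma 1 and Hoeffding's inequality. For (c), the quantile transformation represents $R_A(y)$ as the number of $n$ independent uniform variables not exceeding $P(A)S_A(y)G(y)$. At all points $2^jk/n\le1$, $j\ge0$, this count is at least half its mean, except with probability $2e^{-k/8}$, by Chernoff's bound. Monotonicity then gives (c).

Since $T$ and $m(X)$ are subgaussian, $E(|T|-L)_++E(|m(X)|-L)_+\le N^{-4}$. Markov's inequality and the standard bound on Gaussian sparse eigenvalues, valid since $d=o(n)$, allow us to assume also that

$$
\frac1n\sum_i(|m(X_i)|-L)_+\le N^{-3},\qquad \frac1n\sum_i(u'X_i)^2\lesssim\|u\|^2\ \text{ for all $2q$-sparse }u.\tag{10}
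$$

*Step 2: $e_A$ bounds the error.* Let $n_A\ge k$. By definition, $N^{-1/2}\le\sqrt{k/n_A}\le e_A\le1$. For $y>y_A$, (b) gives $S_A(y)\le S_A(y_A)\le2e_A$. Together with (b) for $y\le y_A$, this yields

$$|\hat S_A(y)1\{y\le y_A\}-S_A(y)|\le2e_A\quad\text{for all }y.$$

Thus $|\hat\mu_A-E([T]\mid X\in A)|\le4Le_A$. By (B2), $E(T\mid X\in A)=E(m(X)\mid X\in A)$. By (a), (d) and (10),

$$|E([T]\mid X\in A)-\alpha-\beta'\bar X_A|\le N^{-3}+\sqrt{k/n_A}+N^{-2}\le2e_A .$$

The criterion of Sect. 3.1 is therefore at most $5L$ at the true parameter, and hence at its minimizer. With $\Delta=\check\beta-\beta$,

$$
|\check\alpha-\alpha+\Delta'\bar X_A|\le10Le_A\qquad\text{whenever }n_A\ge k.\tag{11}
$$

*Step 3: a population bound on $e_A$.* Put $\kappa_A=k/\{nP(A)\}$ and

$$f_A(y)=\min\big\{S_A(y),\ \sqrt{\kappa_AS_A(y)/G(y)}\big\}.$$

For $y\le y_A$, (b) and (c) give $\hat S_A(y)\sqrt{k/R_A(y)}\le4f_A(y)$. For $y>y_A$, (c) gives $S_A(y)G(y)\le4\kappa_A$, so $S_A(y)\le2f_A(y)$. Letting $y\downarrow y_A$, and using (b) and the continuity of $S_A$, we obtain

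$$e_A\le4\sup_yf_A(y).\tag{12}$$

*Step 4: two informative subgroups.* If $r_N\le L^{-4}$, choose $z$ with $F(z)\le2r_N$. Otherwise take $z=0$. By (5), in both cases $e^{z^2/2}\le4NL^{-8}$, and so $z\le\sqrt{2L}$.

Assume $\Delta\ne0$. Choose $u_0,u\in\mathcal U$ within $1/N$ of $\beta/\|\beta\|$ and $\Delta/\|\Delta\|$, respectively, so that each difference is $2q$-sparse. Let $A_0=\{x:u_0'x\le h_0\}$, where $h_0$ is the largest grid point not exceeding $-z(u_0'\Sigma u_0)^{1/2}$. The event $X\in A_0$ has the form $Z\ge z'$, with $Z$ standard normal and $z\le z'\le z+O(1/N)$. In particular, $P(A_0)\gtrsim L^{-1/2}e^{-z^2/2}$.

Write $u'X=s_1Z+s_2Z'$, where $Z'$ is an independent standard normal variable and $s_1^2+s_2^2\ge c_*$. Given $Z\ge z'$, the density of $Z$ is at most $1+z'$. Hence the conditional density of $u'X$ is $O(\sqrt L)$, and its lower and upper quartiles differ by at least $c/\sqrt L$. They are $O(\sqrt L)$ in absolute value. Round them inward to grid points $h_-<h_+$, and define

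$$A_-=A_0\cap\{x:u'x\le h_-\},\qquad A_+=A_0\cap\{x:u'x\ge h_+\}.$$

These sets belong to $\mathcal A$, and each has probability at least $P(A_0)/4$. Therefore

$$\kappa_{A_\pm}\lesssim L^{13/2}e^{z^2/2}/N\to0,\tag{13}$$

and (c), with $y\to-\infty$, gives $n_{A_\pm}\ge k$.

By construction, $u'(\bar X_{A_+}-\bar X_{A_-})\ge h_+-h_-\gtrsim L^{-1/2}$. By (10), replacing $u$ with $\Delta/\|\Delta\|$ changes the left side by $O(N^{-1}\sqrt{n/k})=O(N^{-1/2})$. Applying (11) to both sets gives

$$\|\Delta\|\lesssim L^{3/2}(e_{A_+}+e_{A_-}).\tag{14}$$

*Step 5: the rate.* If $r_N>L^{-4}$, then $e_{A_\pm}\le1\le L^4r_N$. Suppose instead that $r_N\le L^{-4}$. Let $A$ be either set, and put $m_z=\alpha-z\sqrt v$. Since $\|\beta\|(u_0'\Sigma u_0)^{1/2}\ge\sqrt v-O(1/N)$, on $A_0$ we have

$$m(X)\le m_z+O(z/N)+(\beta-\|\beta\|u_0)'X .$$

The last term is centered normal with standard deviation $O(1/N)$. Since $P(A)\ge1/N$, it follows that $P\{m(X)>m_z+1/L\mid X\in A\}\le N^{-2}$. For $t=(y-m_z)_+$, condition (B2) gives

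$$S_A(y)\le K\psi\{(t-1/L)_+\}+N^{-2}\lesssim\psi(t)+N^{-1}.$$

The last inequality follows by treating $t\le L$ and $t>L$ separately.

If $\psi(t)\le1/N$, then $f_A(y)\lesssim1/N\le r_N$. Otherwise, (13) and $G(y)\ge G(m_z+t)$ give $f_A(y)\lesssim L^{13/4}F(z)$. By (12), again $e_{A_\pm}\le L^4r_N$. Now (14) yields $\|\Delta\|\le L^6r_N$.

Finally, suppose that $q$ coefficients exceed this bound in absolute value. Then $\check\beta$ has their signs. Being $q$-sparse, it has no other nonzero entries. ∎

**Proof of Corollary 1** First let $0<\tau<\infty$. By (5), we may restrict (4) to $z\le\sqrt{2L}$ and $t\le\sigma\sqrt L$. Substitute $z\sqrt v=a\sqrt{2L}$ and $t=s\sqrt{2L}$. Uniformly on this range, (6) gives

$$-L^{-1}\log G(\alpha-z\sqrt v+t)=(s-a)_+^2/\tau^2+o(1).$$

Hence $-L^{-1}\log r_N$ converges to

$$
\rho=\max_{0\le a\le\sqrt v}\ \min_{0\le s\le\sigma/\sqrt2}\ \max\left\{\frac{s^2}{\sigma^2},\ \frac12\Big(1-\frac{a^2}v+\frac{s^2}{\sigma^2}-\frac{(s-a)_+^2}{\tau^2}\Big)\right\}\le\frac12 .
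$$

For $0<b\le1/2$, we have $\rho\ge b$ if and only if some $a\ge0$ satisfies

$$
\frac{a^2}v+\max_{0\le s\le\sigma\sqrt b}\Big\{\frac{(s-a)_+^2}{\tau^2}-\frac{s^2}{\sigma^2}\Big\}\le1-2b .
$$

By homogeneity, the minimum of the left side over $a$ is $bI$, where $I$ is its minimum at $b=1$. Therefore $\rho=1/(2+I)$.

If $\tau\ge\sigma$, then $I=0$. If $\tau<\sigma$, the expression in braces is decreasing for $s\le a$ and convex for $s\ge a$. Its maximum is at an endpoint, so

$$
I=\min_{a\ge0}\left[\frac{a^2}v+\Big\{\frac{(\sigma-a)_+^2}{\tau^2}-1\Big\}_+\right].
$$

The minimizer is $a=\min\{\sigma-\tau,\ \sigma v/(v+\tau^2)\}$. Thus $I=(\sigma-\tau)^2/v$ when $v\ge\tau(\sigma-\tau)$, and $I=\sigma^2/(v+\tau^2)-1$ otherwise. This proves (1) for $0<\tau<\infty$.

Now let $G$ be any fixed censoring survival function. Choose $c_0\ge0$ with $G(\alpha-c_0)\ge1/2$. Put $b=v/(2v+\sigma^2)$, $t_0=\sigma\sqrt{2bL}$ and $z=(t_0+c_0)/\sqrt v$. For $t\ge t_0$, the first entry in (4) is at most $N^{-b}$. For $t\le t_0$, the second is at most $(2e^{z^2/2}/N)^{1/2}=N^{-b+o(1)}$. This proves the second assertion.

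If $\tau=0$, then $G$ is at most a constant multiple of every normal survival function. Since $r_N$ is nonincreasing in $G$, letting the normal variance tend to zero gives the matching lower bound. If $\tau=\infty$, the reverse comparison and (5) give $\rho=1/2$. ∎

**Proof of Theorem 3** Under (B1), $|X'\beta|\le B$. When the second argument of $r_N$ is zero, the infimum in (4) is attained at $z=0$.

For the lower bound, repeat the proof of Theorem 1 with $r_N(\alpha-B,0)$ and a single stratum $l=0$ containing all $x$. In (7), replace $\alpha-z_l\sqrt v$ by $\alpha-B$, which is a lower bound for $m_0(x)$. Every $x$ in the support is regular, because $|x'\Delta|\le M\sqrt q\,h$. The remaining steps are unchanged.

For the upper bound, Steps 1–3 of the proof of Theorem 2 still hold, and (10) now follows from boundedness. Put $M_1=M\sqrt{2q}$. For $u\in\mathcal U$, the variable $u'X$ is centered, is bounded by $M_1$, and has variance at least $c_*$. Hence $E(\pm u'X)_+\ge c_*/(2M_1)$, and

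$$P\{\pm u'X\ge c_*/(4M_1)\}\ge c_*/(4M_1^2).$$

Use these two halfspaces as $A_\pm$, with the thresholds rounded toward zero. Then (13) holds with $z=0$, and (14) holds. Step 5 applies with $m_z=\alpha+B$, because $m(X)\le\alpha+B$.

For the exponent, use the calculation for Corollary 1 with $z=a=0$. It gives $I=(\sigma^2/\tau^2-1)_+$, and so $1/(2+I)=\rho_0$. The cases $\tau=0$ and $\tau=\infty$ follow by the same comparisons and (5). ∎

**Proof of Theorem 4** Let $J$ be the support of $\beta$. For $b$ with nonzero entries on $J$, define $\omega(b)=(|b_j|^{\gamma-1}\operatorname{sgn}b_j)_{j\in J}$. Since $q\ge2$, there is a unit vector $u\in\mathbb R^J$ orthogonal to $\omega(\beta)$. It is not parallel to $\beta_J$, because $\beta_J'\omega(\beta)>0$.

Let $\bar\varepsilon_w$ and $\bar X_w$ be the $w_i$-weighted means of $\varepsilon_i$ and $X_{iJ}$. Put

$$U=\sum_iw_iX_{iJ}(\varepsilon_i-\bar\varepsilon_w),\qquad V=\sum_iw_i(X_{iJ}-\bar X_w)(X_{iJ}-\bar X_w)' .$$

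Since $\sum_iw_i\le1$, both have norm $O(\log n)$ with probability converging to 1.

*Step 1: reduction to the score.* In part (i), let $b=\tilde b=\hat\beta$. In part (ii), let $b=\beta^{(s)}$ and $\tilde b=\beta^{(s-1)}$. Only uncensored subjects have positive weight, so the first-order conditions on $J$ read

$$U-V(b-\beta)_J=(\lambda\gamma/n)\,\omega(\tilde b).$$

Let $D=\max(\|b-\beta\|,\|\tilde b-\beta\|)$. We may assume that $D\le\min_{j\in J}|\beta_j|/2$. The display then gives $\lambda/n\lesssim\log n$, and $\omega$ is Lipschitz on this neighborhood of $\beta$. Taking the inner product with $u$ yields

$$|u'U|\lesssim D\log n.\tag{15}$$

The left side does not depend on $\lambda$ or $s$.

*Step 2: two large weights.* Fix $\xi\in(0,1)$, and let

$$y_n=\left\{\frac{2(1-\xi)\log n}{(v+\sigma^2)^{-1}+\tau^{-2}}\right\}^{1/2}.$$

Let $S$ be the survival function of $T\sim N(\alpha,v+\sigma^2)$. By (6),

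$$S(y_n)=n^{-(1-\xi)\rho_{\rm KM}+o(1)},\qquad nS(y_n)G(y_n)=n^{\xi+o(1)} .$$

With probability converging to 1, $R(y_n)$ is within a factor of two of the latter quantity. Lemma 1 with $x=\log n$ then gives $\hat S(y_n)\ge S(y_n)/2$.

A failure observed at time $y$ has weight $\hat S(y-)/R(y)$, and this ratio is nondecreasing in $y$. Every failure observed after $y_n$ therefore has weight at least $n^{-\rho_{\rm KM}-\xi-o(1)}$. The number of such failures is binomial with mean at least

$$n\{S(y_n)-S(y_n+1)\}G(y_n+1)=n^{\xi+o(1)}.$$

Hence, with probability converging to 1, there are at least two. Let $i_1$ and $i_2$ be the two with the smallest indices.

*Step 3: anti-concentration.* Given all $(T_i,C_i)$, the errors are independent and normal with variance $v\sigma^2/(v+\sigma^2)$. Thus $|\varepsilon_{i_1}-\varepsilon_{i_2}|\ge2n^{-\xi}$ with probability converging to 1. One of these two errors then differs from $\bar\varepsilon_w$ by at least $n^{-\xi}$, so

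$$W:=\Big\{\sum_iw_i^2(\varepsilon_i-\bar\varepsilon_w)^2\Big\}^{1/2}\ge n^{-\rho_{\rm KM}-2\xi-o(1)} .$$

Now condition on all $(X_i'\beta,\varepsilon_i,C_i)$, which determine the weights and $W$. The variables $u'X_{iJ}$ are independent and normal. Their conditional variance is at least $c_*\min_t\|u-t\beta_J\|^2>0$. Consequently $u'U$ is conditionally normal with standard deviation at least $cW$. Whatever its conditional mean, $|u'U|\ge n^{-\xi}W$ with probability converging to 1.

By (15), $D\ge n^{-\rho_{\rm KM}-4\xi}$ with probability converging to 1. Taking $\xi\le\eta/4$ proves both parts. ∎

## References

Andersen PK, Borgan Ø, Gill RD, Keiding N. Statistical models based on counting processes. New York: Springer; 1993.

Andrews DWK, Schafgans MMA. Semiparametric estimation of the intercept of a sample selection model. Rev Econ Stud 1998;65:497–517.

Chamberlain G. Asymptotic efficiency in semi-parametric models with censoring. J Econom 1986;32:189–218.

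Chen K, Lo SH. On the rate of uniform convergence of the product-limit estimator: strong and weak laws. Ann Stat 1997;25:1050–1087.

Ding Y, Nan B. Estimating mean survival time: when is it possible? Scand J Stat 2015;42:397–413.

Feng X, Huang J, Jiao Y, Zhang S. $\ell_0$-regularized high-dimensional accelerated failure time model. arXiv:2002.03318; 2020.

Goh C. Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423; 2017.

Heckman JJ. Varieties of selection bias. Am Econ Rev 1990;80:313–318.

Huang J, Ma S. Variable selection in the accelerated failure time model via the bridge method. Lifetime Data Anal 2010;16:176–195.

Khan S, Tamer E. Irregular identification, support conditions, and inverse weight estimation. Econometrica 2010;78:2021–2042.

Müller P, van de Geer S. Censored linear model in high dimensions. TEST 2016;25:75–92.

Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans Inf Theory 2011;57:6976–6994.

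Stute W. Consistent estimation under random censorship when covariables are present. J Multivar Anal 1993;45:89–103.

Stute W. Distributional convergence under random censorship when covariables are present. Scand J Stat 1996;23:461–471.

Ying Z. A large sample study of rank estimation for censored regression data. Ann Stat 1993;21:76–99.

Zhou M. M-estimation in censored linear models. Biometrika 1992;79:837–841.
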